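\documentclass[reqno,a4paper,10pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem*{Remark*}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gin}{\Gamma^{\mathrm{in}}}
\newcommand{\Gout}{\Gamma^{\mathrm{out}}}
\newcommand{\Gwall}{\Gamma^{\mathrm{wall}}}
\newcommand{\Osub}{\Omega^{\mathrm{sub}}}
\newcommand{\uin}{u^{\mathrm{in}}}
\newcommand{\udes}{u^{\mathrm{des}}}
\newcommand{\Vin}{V^{\mathrm{in}}}
\newcommand{\Diss}{\mathcal{D}}
\newcommand{\Pow}{\mathcal{E}}
\newcommand{\Adm}{\mathcal{A}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
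\DeclareMathOperator{\diver}{div}

\begin{document}

\title[Pumping Power for Tracking Damped Vortices by Shape]{Sharp Pumping Power Laws for Tracking Damped Vortices by Shape in Planar Stokes Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how much energy a planar Stokes flow, with or without depth-averaged friction, has to dissipate in order to approximate a desired velocity on an interior subdomain, if the only control is the placement of rigid obstacles. The target is assumed to be smooth and divergence free, with nondegenerate stagnation points and with a closed streamline along which the viscous forces oppose the motion on average. For small $\eps$, the least dissipation compatible with an $L^2$ error $\eps$ lies between $\exp\exp(c\eps^{-2})$ and $\exp\exp(C\eps^{-2})$. For an $L^p$ error with $1\le p<2$ it lies between $\exp(c\eps^{-p})$ and $\exp(C\eps^{-p})$. The lower bounds hold for Lipschitz obstacles of any number and shape. The upper bounds are reached by circular pins of arbitrarily small total perimeter. For such targets, perimeter regularized velocity tracking has no minimizer among obstacles of arbitrary topology, and a dissipation penalty of small weight $\lambda$ raises its optimal value by an amount of order $1/\log\log(1/\lambda)$.

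\medskip
\noindent\textsc{Keywords.} Shape Optimization, Stokes Flow, Cost of Approximate Controllability, Pumping Power, Microchannels

\medskip
\noindent\textsc{AMS subject classifications.} 49Q10, 76D07, 76D55, 35B27, 93B05
\end{abstract}

\maketitle

\section{Introduction}

The flow in a microchannel cooler is driven by a pump at the inlet and steered by nothing but fixed walls. A designer therefore has to know which velocity fields the walls can produce, and how hard the pump must work to produce them.

Blauth, Leith\"auser, and Pinnau \cite{blp,blp2} optimize such a cooler with a cost functional that tracks the absorbed heat, tracks a desired velocity in $L^2$ on a subdomain, and penalizes the perimeter. In \cite{blp} they prove shape differentiability and leave the existence of a minimizer open. They also point out that the dissipated energy, which measures the pumping power, could be added to the functional, and omit it because it mattered little in their computations. Our subject is the trade-off between this omitted term and the tracking of the velocity.

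Reachability by shape has been studied for linearized problems. Approximate controllability is shown in \cite{chenais} for the Laplace equation, and in \cite{lpf} for wall velocities of potential flows and, up to a finite dimensional space, for wall shear stresses of Stokes flows. If forces or boundary data are the controls, there are quantitative results on the cost of approximation, see, e.g., \cite{zuazua,higaki}. Optimal designs are known to exist when the dissipation itself is minimized, among porous media \cite{borrvall} or among obstacles with Navier slip \cite{bucur}. Work on optimal cooling such as \cite{fantuzzi} takes the velocity as the control, so that it need not be generated by walls. We are not aware of matching bounds in the literature for the cost of controlling a Stokes flow by its domain.

We work in two dimensions and allow any number of Lipschitz obstacles in a fixed housing. The model includes the depth-averaged equation which is used in \cite{blp2} for flat devices. The temperature does not influence the flow and is not considered. Let $\Pow_p(\eps)$ be the least dissipation among all designs whose velocity has $L^p$ distance at most $\eps$ from the target on an interior subdomain. The main objective of this paper is to prove that
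\begin{equation}\label{eq:intro}
\log\log\Pow_2(\eps)\asymp\eps^{-2}\qquad\text{and}\qquad\log\Pow_p(\eps)\asymp\eps^{-p}\quad\text{for }1\le p<2
\end{equation}
as $\eps\to0$, for every smooth divergence free target that has nondegenerate stagnation points and contains a damped vortex (Assumptions~\ref{ass:vortex} and~\ref{ass:morse}). The norm used in \cite{blp} is thus the critical one.

The mechanism is the following. Pressure does no net work on a closed stream tube, so the power for a vortex must be handed inwards from tube to tube by shear. We show that a fixed fraction is lost in each of these transfers, whatever the obstacles are. Counted from the center, the $k$-th transfer must then take place in a constriction whose width is exponentially small in $k$. Forcing a flux $q_k$ through it contributes about $kq_k^2$ to the squared $L^2$ error. With $N$ transfers and a given total flux, the least value of $\sum kq_k^2$ is of order $1/\log N$, while the dissipation is exponential in $N$. The main tool for the lower bound is an energy estimate for eddies whose constant does not depend on the obstacles (Proposition~\ref{prop:eddy}). For the upper bound we construct a cascade of passive viscous pumps.

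The paper is organized as follows. Section~\ref{sec:problem} describes the model and the optimization problem. In Section~\ref{sec:lower} we analyze the state system for arbitrary obstacles and derive the lower bounds. Geometries which match them are built in Section~\ref{sec:upper}. Section~\ref{sec:main} contains the main theorem and its consequences for the optimization problem.

\section{Problem Formulation}\label{sec:problem}

We first fix the notation and the flow model. Afterwards, we state the optimization problem and the assumptions on the target.

\subsection{Basic Notations}

The housing $\Omega\subset\R^2$ is a bounded, simply connected Lipschitz domain. Its inlet $\Gin$ and outlet $\Gout$ are open boundary arcs with disjoint closures, and $\Gwall$ is the rest of $\Gamma=\partial\Omega$. The flow is observed on an open set $\Osub\Subset\Omega$.

We write $B(x,r)$ for open discs and $\nabla^\perp=(\partial_2,-\partial_1)$. A closed streamline of $\nabla^\perp\psi$ is a smooth Jordan curve on which $\psi$ is constant and $\nabla\psi\ne0$. The letters $c,C$ denote positive constants that may change from line to line. They never depend on $\eps$ or on the obstacles. We write $a\asymp b$ if $ca\le b\le Ca$. Finally, $\chi$ is a fixed smooth radial cut-off function with $\chi=1$ on $B(0,1)$ and support in $B(0,2)$.

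\subsection{Mathematical Model}

The set of admissible obstacles is
\[
\Adm:=\{K\subset\Omega \mid K\text{ is compact and }\Omega\setminus K\text{ is a connected Lipschitz domain}\}.
\]
We normalize the viscosity to one, fix $\beta\ge0$, and consider for $K\in\Adm$ the system
\begin{equation}\label{eq:state}
\left\{\quad
\begin{alignedat}{2}
-\Delta u+\beta u+\nabla P=0,\quad\diver u&=0\quad&&\text{in }\Omega\setminus K,\\
u&=\uin\quad&&\text{on }\Gin,\\
u&=0\quad&&\text{on }\Gwall\cup\partial K,\\
\partial_nu-Pn&=0\quad&&\text{on }\Gout.
\end{alignedat}\right.
\end{equation}
Here $\uin\in H^1(\Omega)^2$ vanishes on $\Gwall$ and has flux $F:=-\int_{\Gin}\uin\cdot n\dd s>0$. For $\beta=0$ this is the Stokes system of \cite{blp}. For $\beta=10/h^2$ it is the reduced model of \cite[Section~3]{blp2} for a device of height $h$.

Let $V$ be the space of divergence free fields in $H^1(\Omega)^2$ that vanish on $\Gin\cup\Gwall$, and let $\Vin$ be the corresponding affine space with trace $\uin$ on $\Gin$. The weak solution $u_K$ of \eqref{eq:state}, extended by zero, is the unique element of $\Vin$ that vanishes on $K$ and satisfies
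\begin{equation}\label{eq:weak}
\int_\Omega Du_K:Dv+\beta u_K\cdot v\dd x=0\qquad\text{for all }v\in V\text{ with }v=0\text{ a.e. on }K.
\end{equation}
Among the fields in $\Vin$ that vanish on $K$, it has the least dissipation, and we write
\[
\Diss(K):=\int_\Omega|Du_K|^2+\beta|u_K|^2\dd x.
\]

\subsection{The Optimization Problem}

Let $\udes=\nabla^\perp\varphi$ with $\varphi\in C^\infty(\R^2)$. The flow part of the cost functional of \cite{blp}, extended by the dissipation term mentioned there, is
\begin{equation}\label{eq:cost}
J(K)=\lambda_2\int_{\Osub}|u_K-\udes|^2\dd x+\lambda_3\big(|\Gamma|+|\partial K|\big)+\lambda_4\Diss(K).
\end{equation}
Its behavior for small $\lambda_4$ is governed by the minimal pumping power
\[
\Pow_p(\eps):=\inf\big\{\Diss(K)\mid K\in\Adm,\ \|u_K-\udes\|_{L^p(\Osub)}\le\eps\big\}.
\]
The first of the following assumptions is used only for the lower bounds, and the second only for the upper bounds.

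\begin{Assumption}\label{ass:vortex}
The target contains a damped vortex. This means that it has a closed streamline $\gamma^*$ which lies in $\Osub$ together with its interior, and
\begin{equation}\label{eq:damped}
\oint_{\gamma^*}\big(\beta\udes-\Delta\udes\big)\cdot\frac{\udes}{|\udes|}\dd s>0.
\end{equation}
\end{Assumption}

\begin{Assumption}\label{ass:morse}
All critical points of $\varphi$ in the closure of $\Osub$ are nondegenerate.
\end{Assumption}

Circulation integrals of the viscous force as in \eqref{eq:damped} are familiar from the Prandtl--Batchelor theory \cite{batchelor}. For the cellular flow $\varphi=\sin x_1\sin x_2$, Assumption~\ref{ass:morse} holds and every closed streamline satisfies \eqref{eq:damped}. For an arbitrary target, any given closed streamline satisfies \eqref{eq:damped} if $\beta$ is large enough.

\section{Analysis of the State System for Arbitrary Obstacles}\label{sec:lower}

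To localize \eqref{eq:weak} we have to multiply the stream function by a cut-off function. The result is an admissible test field if the gradient of the cut-off function vanishes on $K$. We construct such functions first. All constants in Sections~\ref{sec:cutoff} and~\ref{sec:eddy} are absolute.

\subsection{Cut-Off Functions Adapted to the Obstacles}\label{sec:cutoff}

Fix $K\in\Adm$. We call a disc $B$ \emph{$\eta$-thin} if there is $z\in H^1(B)$ with mean value one, $z=0$ a.e. on $K\cap B$, and $\int_B|\nabla z|^2\le\eta$. If a disc $B$ of radius $R$ is not $\eta$-thin, then Poincar\'e's inequality gives
\begin{equation}\label{eq:thick}
\int_B|v|^2\le C(1+\eta^{-1})R^2\int_B|Dv|^2\qquad\text{for all }v\in H^1(B)^2\text{ vanishing on }K\cap B.
\end{equation}

\begin{Lemma}\label{lem:cutoff}
There is $\eta_0>0$ with the following property. If $B(x_0,R)$ is $\eta_0$-thin, there is $\zeta\in H^2(\R^2)$ with values in $[0,1]$ and support in $B(x_0,R/2)$ such that $\zeta=1$ on $B(x_0,R/8)$, $\nabla\zeta=0$ a.e. on $K$, and
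\[
\|\nabla\zeta\|_{L^\infty}+\|D^2\zeta\|_{L^2}\le C/R.
\]
\end{Lemma}

\begin{proof}
Let $x_0=0$, $R=1$, and let $G$ be the interior of $K\cap B(0,1/2)$, which we may assume to be nonempty. We flatten a linear function on $G$, scale by scale, guided by the equilibrium measure of $G$.

\emph{Step 1: The measure.} Cutting off $1-z$ shows that $G$ has capacity at most $C\eta_0$ relative to $B(0,1)$. Its equilibrium measure $\mu_0$ is supported in $\overline G$ and has this capacity as its mass. Its Green potential is at most one everywhere and equals one on $G$ (see \cite{landkof}). For small $\eta_0$, the potential $\int\log(1/|x-y|)\dd\mu_0(y)$ is therefore at least $1$ on $G$ and at most $7$ on $\overline G$.

Let $\tau\le1/32$ be an absolute constant, to be fixed in Step~3. Put $r_j=\tau^j$ and $\mu=10\log(1/\tau)\mu_0$. The mass $|\mu|$ is as small as we wish if $\eta_0$ is small. For $j\ge0$ let
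\[
m_j(x):=\int\min\big\{1,(r_j/|x-y|)^{1/2}\big\}\dd\mu(y).
\]
Then
\begin{equation}\label{eq:m}
\tau^{1/2}m_j\le m_{j+1}\le m_j\le|\mu|,\qquad m_j(x')\le(1+|x-x'|/r_j)^{1/2}m_j(x),
\end{equation}
and the bounds on the potential give
\begin{equation}\label{eq:potential}
\sum_jm_j(x)\ge10\quad\text{on }G,\qquad\sum_j\mu(B(x,r_j))\le C\quad\text{on }\overline G.
\end{equation}

\emph{Step 2: Quiet points.} We call $x$ \emph{quiet} at level $j$ if $\mu(B(x,r_j/8))>\frac34m_j(x)$. Otherwise, the mass outside $B(x,r_j/8)$ contributes at least a quarter of $m_j(x)$. Its contribution to $m_{j+1}(x)$ is at most $(8\tau)^{1/2}\le1/2$ times as large, so that $m_{j+1}(x)\le\frac78m_j(x)$. Hence
\begin{equation}\label{eq:loud}
\sum_{j:\ x\text{ is not quiet}}m_j(x)\le8|\mu|\qquad\text{for every }x.
\end{equation}
Two points $x,x'$ that are quiet at level $j$ cannot have a distance in $[r_j/4,6r_j]$. Indeed, their discs of radius $r_j/8$ would be disjoint, and if the disc around $x$ has the smaller mass, then $m_j(x)\ge1.4\,\mu(B(x,r_j/8))$, a contradiction. We choose a maximal set of quiet points with mutual distances at least $r_j/4$ and call them the \emph{centers} of level $j$. They are finite in number and more than $6r_j$ apart. Every quiet point is within $r_j/4$ of exactly one center.

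\emph{Step 3: The iteration.} Let $f_0$ be one of the two coordinate functions. We define smooth functions $f_{j+1}=f_j+d_j$ and declare certain closed discs to be \emph{frozen}. A center $y$ of level $j$ is \emph{blocked} if $B(y,2r_j)$ meets a disc that was frozen at an earlier level. For every other center we put, on $B(y,2r_j)$,
\[
d_j(x):=-\chi\Big(\frac{x-y}{r_j}\Big)\cdot
\begin{cases}
m_j(y)\,\dfrac{\nabla f_j(y)}{|\nabla f_j(y)|}\cdot(x-y)&\text{if }|\nabla f_j(y)|>4m_j(y),\\[2mm]
f_j(x)-f_j(y)&\text{otherwise.}
\end{cases}
\]
Elsewhere $d_j=0$. In the second case $f_{j+1}$ is constant on $B(y,r_j)$, and we freeze the closed disc with center $y$ and a radius $R_y\in[r_j/2,r_j]$ such that
\begin{equation}\label{eq:generic}
\mu\big(\{x\mid||x-y|-R_y|<h\}\big)\le Cm_j(y)\,h/r_j\qquad\text{for }0<h\le r_j.
\end{equation}
Such a radius exists by the weak type inequality for the one-dimensional maximal function, since $\mu(B(y,2r_j))\le\sqrt2\,m_j(y)$. No later step changes the function on a frozen disc.

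We claim that $r_j|D^2f_j|\le m_j$ everywhere. If this holds for some $j$, then \eqref{eq:m} yields
\begin{equation}\label{eq:dj}
r_j^{-1}|d_j|+|\nabla d_j|+r_j|D^2d_j|\le C_1m_j
\end{equation}
with $C_1$ independent of $\tau$. Thus $r_{j+1}|D^2f_{j+1}|\le(1+C_1)\tau^{1/2}m_{j+1}$. We fix $\tau$ with $(1+C_1)\tau^{1/2}\le1$, and the claim follows by induction.

Let $x$ be quiet at level $j$, and suppose that its center $y$ is not blocked and falls under the first case. With $m=m_j(y)$ we have $|\nabla f_j(x)-\nabla f_j(y)|\le0.3m$. So $|\nabla f_j(x)|\ge3.7m$, and the cosine of the angle between the two gradients is at least $3.7/4.3$. As $m_j(x)\le1.12m$, the law of cosines gives
\begin{equation}\label{eq:steer}
|\nabla f_{j+1}(x)|\le|\nabla f_j(x)|-m_j(x)/2.
\end{equation}
At all other quiet levels, $\nabla f_{j+1}(x)$ is zero or equals $\nabla f_j(x)$. By \eqref{eq:loud} and \eqref{eq:dj} we get $|\nabla f_j|\le1+C|\mu|$ for all $j$.

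\emph{Step 4: Every point of $G$ lies in a frozen disc.} Suppose that $x\in G$ does not. Consider a level $j$ at which $x$ is quiet and its center is blocked by a disc with center $y$ of level $i<j$. Then $B(x,r_j/8)$ lies within $4r_j$ of the boundary of this disc, so \eqref{eq:generic} and \eqref{eq:m} give $m_j(x)\le C\tau^{j-i}m_i(x)$. Moreover, $r_i/2\le|x-y|\le2r_i$, so $x$ is not quiet at level $i$. Summing over $j>i$ and using \eqref{eq:loud}, we see that these levels contribute at most $C|\mu|$ to $\sum_jm_j(x)$. At all remaining quiet levels \eqref{eq:steer} holds. Therefore
\[
0\le|\nabla f_n(x)|\le1+C|\mu|-\frac12\sum_{j<n}m_j(x)\qquad\text{for all }n,
\]
which contradicts \eqref{eq:potential} if $|\mu|$ is small.

\emph{Step 5: The limit.} The numbers $m_j(x)/r_j$ grow at least geometrically in $j$. By \eqref{eq:dj}, the quietness of the centers, and \eqref{eq:potential},
\[
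\int\Big(\sum_j|D^2d_j|\Big)^2\le C\sum_j\int_{\operatorname{supp}d_j}\frac{m_j^2}{r_j^2}\le C\sum_j\sum_{y\text{ center}}\mu(B(y,r_j/8))^2\le C\sum_j\int\mu(B(x,r_j))\dd\mu(x)\le C.
\]
Applying the construction to both coordinate functions, we obtain in the limit a map $f\colon\R^2\to\R^2$ with $\|Df\|_{L^\infty}+\|D^2f\|_{L^2}\le C$, $|f(x)-x|\le C|\mu|\le1/16$, and $Df=0$ a.e. on $G$. The function $\zeta=\chi(16f/3)$ has the required properties.
\end{proof}

Next we need a length scale on which discs are thin but a Hardy inequality still holds. The second half of the proof follows Wannebo's approach \cite{wannebo} to Ancona's inequality \cite{ancona}.

\begin{Lemma}\label{lem:pore}
For every $r>0$ there is a $\frac12$-Lipschitz function $\rho\colon\R^2\to[0,r]$, positive outside $K$, such that $B(x,\rho(x))$ is $\eta_0$-thin whenever $\rho(x)>0$, and
\[
\int_{\R^2\setminus K}\frac{|v|^2}{\rho^2}\le C\int_{\R^2}|Dv|^2+\frac{|v|^2}{r^2}\qquad\text{for all }v\in H^1(\R^2)^2\text{ vanishing on }K.
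\]
\end{Lemma}

\begin{proof}
Let $\rho$ be the supremum of all $\frac12$-Lipschitz functions with values in $[0,r]$ that have the thinness property. By weak compactness, $\rho$ has this property too. Cones over discs that avoid $K$ show that $\rho>0$ outside $K$.

We claim that there is an absolute $\eta_1>0$ such that $\rho(x)\ge R/8$ whenever $R\le r$ and $B(x,R)$ is $\eta_1$-thin. Let $x=0$, $R=1$, and let $z$ be the corresponding function. As in \eqref{eq:generic}, there is $s\in[1/4,1/2]$ such that the Dirichlet integral of $z$ over $\{||y|-s|<h\}$ is at most $C\eta_1h$ for all $h>0$. For $|y|<s$ put $d=s-|y|$. We compare the means of $z$ over $B(y,d/2)$ and $B(0,1)$ through discs of radii $2d,4d,\dots\le1/2$ centered at a nearest point of the circle of radius $s$. Poincar\'e's inequality bounds the differences by a geometric series with sum $C\eta_1^{1/2}$. For small $\eta_1$, the mean over $B(y,d/2)$ is thus at least $1/2$, and this disc is $\eta_0$-thin. So $\rho(y)\ge(s-|y|)_+/2$, which proves the claim.

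For $R\le r/8$, we cover $\{\rho<R\}$ with bounded overlap by discs of radius $8R$ centered in this set. They are not $\eta_1$-thin, and \eqref{eq:thick} gives
\[
\int_{\{\rho<R\}}|v|^2\le CR^2\int_{\{\rho<5R\}}|Dv|^2.
\]
This remains true for $\tilde\rho=\max\{\rho,\delta\}$ with $0<\delta<r$. Multiplying by $R^{-3-a}$, where $0<a<1$, and integrating over $R$, we get
\[
\int|v|^2\tilde\rho^{-2-a}\le\frac Ca\int|Dv|^2\tilde\rho^{-a}+Cr^{-2-a}\int|v|^2.
\]
We apply this to $\tilde\rho^{a/2}v$. The derivative of the weight produces the term $Ca\int|v|^2\tilde\rho^{-2}$, which is absorbed for a small absolute $a$. Letting $\delta\to0$ completes the proof.
\end{proof}

\subsection{An Energy Estimate for Eddies}\label{sec:eddy}

The next result says that, up to a term of lower order, an eddy cannot dissipate much more than a thin layer around its boundary does.

\begin{Proposition}\label{prop:eddy}
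Let $K\in\Adm$ and let $\gamma$ be a closed streamline of $u=u_K$ in $\Omega\setminus K$ with interior $D$. Suppose that $\beta r^2\le1$ and $N_r:=\{x\mid\dist(x,\gamma)<r\}\Subset\Omega$. Then, with an absolute constant $C_0$,
\[
\int_D|Du|^2\le C_0\bigg(\int_{N_r}|Du|^2+r^{-4}\|u\|_{L^1(N_r)}^2\bigg).
\]
\end{Proposition}

\begin{proof}
Write $u=\nabla^\perp\psi$ with $\psi=0$ on $\gamma$, and take $\rho$ from Lemma~\ref{lem:pore} with $r/8$ in place of $r$. Choose a maximal family of points $x_i\in\gamma$ for which the discs $B(x_i,\rho_i/32)$, $\rho_i=\rho(x_i)$, are disjoint. It is finite, and the discs $B(x_i,\rho_i/8)$ cover $\gamma$. Since $\rho$ is $\frac12$-Lipschitz, each $B_i=B(x_i,\rho_i)$ meets a bounded number of the others, and these have comparable radii. Let $\zeta_i$ be the functions from Lemma~\ref{lem:cutoff}, and put
\[
\zeta=\mathbf 1_D\prod_i(1-\zeta_i),\qquad v=\nabla^\perp(\zeta\psi),\qquad U=\bigcup_iB_i.
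\]
Then $\zeta\in H^2$ vanishes near $\gamma$, and $v\in V$ vanishes on $K$. Outside $U$ we have $v=\mathbf 1_Du$.

As $\psi(x_i)=0$, Sobolev's inequality gives $\|\psi\|_{L^\infty(B_i)}\le C\|u\|_{L^2(B_i)}+C\rho_i\|Du\|_{L^2(B_i)}$. Together with $\|\nabla\zeta\|_{L^\infty(B_i)}+\|D^2\zeta\|_{L^2(B_i)}\le C/\rho_i$ this shows
\[
\int_{B_i}|Dv|^2+\rho^{-2}|v|^2\le C\int_{B_i}|Du|^2+\rho^{-2}|u|^2.
\]
We insert $v$ into \eqref{eq:weak}, use $\beta\le\rho^{-2}$, and obtain
\[
\int_D|Du|^2\le C\int_U|Du|^2+\rho^{-2}|u|^2\le C\int_{N_{r/4}}|Du|^2+r^{-2}|u|^2.
\]
In the last step we applied Lemma~\ref{lem:pore} to $u$ times an ordinary cut-off function that equals one on $N_{r/8}\supset U$. It remains to cover $N_{r/4}$ by disjoint squares $Q\subset N_r$ of side $r/4$ and to use $\int_Q|u|^2\le Cr^2\int_Q|Du|^2+Cr^{-2}\|u\|_{L^1(Q)}^2$.
\end{proof}

\subsection{Lower Bounds for the Dissipation}

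Let $\gamma^*$ be a closed streamline of $\udes$ that lies in $\Osub$ together with its interior. From now on, constants may depend on the data and on $p$. The arguments below are unaffected by changing the signs of both $u$ and $\udes$. We may thus assume that $\varphi=0$ on $\gamma^*$ and that $\varphi$ increases inwards. Choose $M>0$ such that a collar of $\gamma^*$ in $\Osub$ is foliated by closed streamlines $\gamma^*_t\subset\{\varphi=t\}$, $|t|\le7M$. Let $O$ and $O_1$ be the interiors of $\gamma^*_{-7M}$ and $\gamma^*_{-M}$.

We first prove an alternative that does not need \eqref{eq:damped}. It combines Proposition~\ref{prop:eddy} with the hole-filling device of \cite{widman} and the classical length-area argument.

\begin{Proposition}\label{prop:gap}
Let $1\le p\le2$ and let $\eps$ be sufficiently small. If $K\in\Adm$ and $\|u_K-\udes\|_{L^p(O)}\le\eps$, then
\[
\int_{O_1}|Du_K|^2\le C\qquad\text{or}\qquad\int_O|Du_K|^2\ge
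\begin{cases}\exp(c\eps^{-p})&\text{if }p<2,\\ \exp\exp(c\eps^{-2})&\text{if }p=2.\end{cases}
\]
\end{Proposition}

\begin{proof}
\emph{Step 1: Closed streamlines of $u=u_K$.} We normalize the stream function $\psi$ so that $\|\psi-\varphi\|_{W^{1,1}(O)}\le C\eps$. By Fubini's theorem there are $t'\in(-6M,-5M)$ and $t''\in(-2M,-M)$ with $\psi<-4M$ on $\gamma^*_{t'}$ and $\psi>-3M$ on $\gamma^*_{t''}$. The function $\psi$ is continuous, smooth outside $K$, and takes finitely many values on $K$. We call $t\in(-4M,-3M)$ regular if it is none of these values and no critical value. By Sard's theorem, almost every $t$ is regular. For regular $t$, let $\gamma_t$ be the outer boundary of the component of $\{\psi>t\}$ that contains $\gamma^*_{t''}$. These are closed streamlines inside $\gamma^*_{t'}$. They surround $O_1$, and $\gamma_s$ surrounds $\gamma_t$ for $s<t$.

Suppose that $s<t$ are regular and $\dist(\gamma_s,\gamma_t)<r$. Then
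\begin{equation}\label{eq:pinch}
\int_{O\cap\{s<\psi<t\}}|u-\udes|^p\ge c(t-s)^p\int_r^{c(t-s)}\varrho^{1-p}\dd\varrho.
\end{equation}
Indeed, consider the circles of radius $\varrho\in(r,c(t-s))$ around a point of $\gamma_t$ nearest to $\gamma_s$. For small $c$ they lie in $O$ and meet both curves. The integral of $|u|$ over the part of such a circle where $s<\psi<t$ is therefore at least $t-s$, whereas that of $|\udes|$ is at most $(t-s)/2$. H\"older's inequality and an integration over $\varrho$ give \eqref{eq:pinch}.

\emph{Step 2: Growth of the energy.} Define $\omega\in(0,1)$ by $\omega^{-8}=1+1/(2C_0)$, and let $r_k=r_0\omega^k$. Here $r_0$ is a small constant with $\beta r_0^2\le1$ and $\sum_k\sqrt{r_k}\le M/4$. Start from a regular $t_0>-7M/2$. Given $t_k$, let $T_k$ be the set of regular $s<t_k$ with $\dist(\gamma_s,\gamma_{t_k})\ge r_k$. If $T_k\ne\emptyset$, choose $t_{k+1}\in T_k$ with $t_{k+1}>\sup T_k-r_k$. Otherwise put $N=k$ and $t_{N+1}=-4M$, and stop.

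Let $E_k$ be the integral of $|Du|^2$ over the interior of $\gamma_{t_k}$. For $1\le k<N$, the $r_k$-neighborhood of $\gamma_{t_k}$ lies between $\gamma_{t_{k-1}}$ and $\gamma_{t_{k+1}}$. Since $\|u\|_{L^1(O)}\le C$, Proposition~\ref{prop:eddy} gives
\[
E_{k+1}\ge(1+1/C_0)E_{k-1}-Cr_k^{-4}.
\]
For a large constant $A$, the inequality $E_{k-1}\ge Ar_{k-1}^{-4}$ thus implies $E_{k+1}\ge Ar_{k+1}^{-4}$. If $\int_{O_1}|Du|^2\le Ar_1^{-4}$, the first alternative holds. Otherwise $E_k\ge Ar_k^{-4}$ for all $k$ by induction. In this case the process stops, and
\begin{equation}\label{eq:growth}
\int_O|Du|^2\ge c\,\omega^{-4N}.
\end{equation}

\emph{Step 3: The number of layers.} Put $q_k=t_k-t_{k+1}$, and let $e_k$ be the integral of $|u-\udes|^p$ over $O\cap\{t_{k+1}<\psi<t_k\}$. Then $\sum_ke_k\le\eps^p$. For $I=\{k\le N\mid q_k>\sqrt{r_k}\}$ we have $\sum_{k\in I}q_k\ge M/4$. If $k\in I$ and $r_0$ is small, any regular $s$ with $q_k/2<t_k-s<3q_k/4$ lies outside $T_k$. So \eqref{eq:pinch} applies with $r=r_k$ and yields
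\[
e_k\ge cq_k^2\quad\text{if }p<2,\qquad e_k\ge cq_k^2\log(c/\sqrt{r_k})\ge c(k+1)q_k^2\quad\text{if }p=2.
\]
By the Cauchy--Schwarz inequality, $M^2\le C(N+1)\eps^p$ for $p<2$, and $M^2\le C\eps^2\log(N+2)$ for $p=2$. The claim now follows from \eqref{eq:growth}.
\end{proof}

For a damped vortex the first alternative is impossible.

\begin{Lemma}\label{lem:damped}
Let \eqref{eq:damped} hold. If $K_n\in\Adm$ and $u_n=u_{K_n}\to\udes$ in $L^1(O_1)$, then $\int_{O_1}|Du_n|^2\to\infty$.
\end{Lemma}

\begin{proof}
Otherwise, along a subsequence, the stream functions $\psi_n$ converge to $\varphi$ weakly in $H^2(O_1)$, and hence uniformly and in $W^{1,4}(O_1)$. Let $g\ge0$, $g\not\equiv0$, be smooth and supported in a small interval around $0$ on which all $\gamma^*_t$ satisfy \eqref{eq:damped}. Let $A$ be the collar between $\gamma^*_{-M}$ and $\gamma^*_M$. For large $n$, the field $\mathbf 1_Ag(\psi_n)u_n$ belongs to $V$ and vanishes on $K_n$, so
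\[
\int_Ag(\psi_n)\big(|Du_n|^2+\beta|u_n|^2\big)+g'(\psi_n)\,Du_n:(u_n\otimes\nabla\psi_n)=0.
\]
The first term is lower semicontinuous and the second one converges. An integration by parts gives
\[
\int_Ag(\varphi)\,\udes\cdot\big(\beta\udes-\Delta\udes\big)\le0.
\]
By the coarea formula this contradicts \eqref{eq:damped}.
\end{proof}

\section{Construction of Admissible Geometries}\label{sec:upper}

We now prove the upper bounds. The obstacles are first replaced by a porous medium. We then build a passive pump from explicit solutions and use it to drive each closed stream tube of the target by a neighboring one.

\subsection{Reduction to Porous Media}

For measurable $\sigma\colon\Omega\to[0,\infty]$ let $I_\sigma(v)=\int_\Omega|Dv|^2+(\beta+\sigma)|v|^2$. The following is a variant of Allaire's theorem \cite{allaire}. We include the proof because of the mixed boundary conditions.

\begin{Lemma}\label{lem:pins}
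Suppose that $I_\sigma$ is finite somewhere on $\Vin$, and let $u_\sigma$ be its minimizer. For every $\eps>0$ there is a finite union $K\in\Adm$ of disjoint closed discs with
\[
|\partial K|\le\eps,\qquad\|u_K-u_\sigma\|_{L^2(\Omega)}\le\eps,\qquad\Diss(K)\le CI_\sigma(u_\sigma),
\]
where $C$ is absolute.
\end{Lemma}

\begin{proof}
The minimizers converge weakly in $H^1$, and the minima converge, if $\sigma$ is approximated by $\min\{\sigma,n\}$, or if a bounded $\sigma$ is approximated boundedly a.e. We may thus assume $\sigma\in C_0^\infty(\Omega)$. At each $x_i\in\delta\mathbb Z^2$ with $\sigma(x_i)>0$ we place a disc of radius $a_i=\delta e^{-L_i}$, where $L_i=4\pi/(\sigma(x_i)\delta^2)$. The perimeter of the union $K_\delta$ tends to zero with $\delta$.

Let $v$ belong to $V$ or $\Vin$ and be smooth in the interior of $\Omega$. Let $l_i$ be the affine function with $l_i(x_i)=0$ and $\nabla^\perp l_i=v(x_i)$. With $r=|x-x_i|$, the function
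\[
l_i(x)\,L_i^{-1}\Big(\log\frac r{a_i}-\frac12+\frac{a_i^2}{2r^2}\Big)
\]
is biharmonic and vanishes with its gradient at $r=a_i$. We extend it by zero to the disc, interpolate it to $l_i$ on $\delta/4<r<\delta/2$, and call the resulting velocity $v_i$. Then $\int|Dv_i|^2\le C|v(x_i)|^2/L_i$. Outside the disc, $v_i$ solves the Stokes equations with a compactly supported pressure and a force $f_i$ supported in the annulus. This force is bounded uniformly in $\delta$ and balances the drag of the disc, so that $\int f_i=4\pi v(x_i)/L_i=\delta^2\sigma(x_i)v(x_i)$.

Let $R_i$ be the remainder in the first order Taylor expansion at $x_i$ of the stream function of $v$. Then
\[
v_\delta=v+\sum_i\big(v_i-v(x_i)\big)-\sum_i\nabla^\perp\big(\chi((x-x_i)/a_i)R_i\big)
\]
vanishes on $K_\delta$. The first sum tends to zero in $L^2$ and the second in $H^1$. Taking $v=u_\sigma$ shows $\limsup\Diss(K_\delta)\le CI_\sigma(u_\sigma)$. For $v\in V$, we insert $v_\delta$ into \eqref{eq:weak} and get
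\[
\int Du_{K_\delta}:Dv+\beta u_{K_\delta}\cdot v+u_{K_\delta}\cdot\sum_if_i\longrightarrow0.
\]
Here $\sum_if_i\rightharpoonup\sigma v$ in $L^2$. The fields $v$ used are dense in $V$, because they include all Stokes flows with forces in $C_0^\infty(\Omega)^2$. Hence $u_{K_\delta}\rightharpoonup u_\sigma$ in $H^1$.
\end{proof}

\subsection{Lanes}

A \emph{porous flow} on an open set is a smooth divergence free field $W$ that vanishes on the walls, together with a locally Lipschitz pressure $P$, such that
\begin{equation}\label{eq:porous}
\Delta W-\nabla P=\Sigma W\qquad\text{for some function }\Sigma\ge\beta.
\end{equation}
The coefficient $\Sigma$ may be unbounded near the walls, and walls may have thickness zero.

A \emph{profile} is a smooth bijection $S$ of $[0,1]$ with $S'>0$ on $(0,1)$ and $S'(0)=S'(1)=0$. We use the profiles $S_*$ and $S_\vartheta$, $0<\vartheta<1$, given by
\[
S_*'(s)=2\sin^2(\pi s),\qquad S_\vartheta'(s)=c_\vartheta\frac{\sin^2(\pi s)}{\sin^2(\pi s)+\vartheta^2},
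\]
where $c_\vartheta=1+O(\vartheta)$ is a normalization. Direct calculations show
\begin{equation}\label{eq:profile}
\int_0^1|S_\vartheta'-1|^p\le C\vartheta,\quad\|S_\vartheta\|_{C^4}\le C\vartheta^{-3},\quad c\vartheta^2S_\vartheta'\le S_*'\le CS_\vartheta',\quad|S_\vartheta-S_*|\le CS_\vartheta'.
\end{equation}

A \emph{lane} with flux $q>0$ is a curved strip carrying the velocity $W=\pm q\nabla^\perp S(s)$. Here $s$ is a smooth function without critical points that equals $0$ on one wall and $1$ on the other. Unless stated otherwise, $S=S_*$. The \emph{width} of the lane is $h=1/|\nabla s|$, and its \emph{sections} are the curves orthogonal to the streamlines. The lane is \emph{tame} if $|D^js|\le Ch^{-j}$ for $j=2,3,4$ and $\beta h^2\le C$. It is \emph{radial} if it is a sector in which $s$ depends only on the polar angle. Pressure drops are measured along the wall $s=0$ in the direction of the flow.

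Every lane is an exact porous flow, and its pressure drop can be increased at will. The proof uses characteristics, like the realization of electric fields by isotropic conductors in \cite{briane}.

\begin{Lemma}\label{lem:lane}
\leavevmode
\begin{enumerate}[label=(\arabic*)]
\item On a piece of a tame lane between two sections, \eqref{eq:porous} can be solved with any prescribed pressure drop of at least $Cq\|S\|_{C^4}\int_{\{s=0\}}h^{-3}$.
\item In a radial lane, the profile can be changed from $S_*$ to $S_\vartheta$ between the radii $r$ and $2r$, where $\beta r^2\le C$, with any prescribed pressure drop of at least $qr^{-2}e^{C/\vartheta}$.
\end{enumerate}
On each section, \eqref{eq:porous} determines $P$ from $W$ up to a constant. Pieces whose velocities fit smoothly can therefore be joined by matching the pressure at one point.
\end{Lemma}

\begin{proof}
Let $e$ be the unit normal to the streamlines. Integrating along the sections, we solve $\partial_eP_1=e\cdot\Delta W$ with $P_1=0$ on $\{s=0\}$. Every solution of \eqref{eq:porous} satisfies this equation, which gives the last statement. Let $\xi$ be constant on sections and equal to the arc length on $\{s=0\}$, increasing with the flow. Then $\Delta W-\beta W-\nabla P_1=b\nabla\xi$ for a smooth function $b$, and $\nabla\xi$ is a positive multiple of $W$ in the interior. So $P=P_1-\Lambda(\xi)$ solves \eqref{eq:porous} whenever $\Lambda'\ge\max|b|$ on each section.

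For (1), we rescale so that $h=1$ at the foot of a section. Tameness and Gronwall's lemma give $h\asymp1$, $|\nabla\xi|\asymp1$, and $|b|\le Cq\|S\|_{C^4}$ on this section. Scaling back produces the factor $h^{-3}$.

For (2), let $l$ be the logarithm of the radius. We use the stream function
\[
\psi=q\big((1-\kappa(l))S_*(s)+\kappa(l)S_\vartheta(s)\big),
\]
where $\kappa$ is the fourth power of a smooth transition from $0$ to $1$. The sections solve $\mathrm dl/\mathrm ds=\alpha(s)\psi_l/\psi_s$ with a fixed smooth function $\alpha$, and this quotient is smooth up to the walls. By \eqref{eq:profile}, we have $\psi_s\ge cq(\kappa+\vartheta^2)S_\vartheta'$ and
\[
\Big|\frac{\psi_l}{\psi_s}\Big|+\Big|\partial_l\frac{\psi_l}{\psi_s}\Big|\le C\frac{|\kappa'|+|\kappa''|}{\kappa+\vartheta^2}+C\frac{|\kappa'|^2}{(\kappa+\vartheta^2)^2}\le\frac C\vartheta.
\]
Gronwall's lemma now gives $|b|\le qr^{-3}e^{C/\vartheta}$.
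\end{proof}

\subsection{A Passive Pump}

In this subsection $\beta=0$. A \emph{device} is a planar porous flow that consists, outside a bounded set, of finitely many disjoint radial lanes. We call these its \emph{ports} and require that the pressure has a finite limit in each of them. Dilating a device by $\rho$, at fixed fluxes, multiplies its pressures by $\rho^{-2}$. Devices can also be reflected, reversed, and multiplied by positive constants.

Devices can be connected according to any planar diagram that joins outlets to inlets of the same flux. To this end, we place them at mutual distances of order $R$ and draw the diagram at scale $R$. The connecting lanes are tame uniformly in $R$ and have width of order $R$. By Lemma~\ref{lem:lane}, they admit every pressure drop above $CR^{-2}$. So the diagram can be realized for large $R$ if, after adding a constant to the pressure of each device, every connection leads from a strictly higher to a lower pressure. In the same way, the remaining ports can be led into any prescribed radial lanes with the same cyclic order. Their pressures change by $O(R^{-2})$.

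Our basic device exploits that a source on a no-slip wall creates suction along this wall. This effect is known as negative nonlocal resistance in the theory of viscous electron flow \cite{levitov}.

\begin{Lemma}\label{lem:junction}
For all $q_1,q_2>0$ there is a device with two inlets of fluxes $q_1,q_2$ and one outlet. There is $\delta_0>0$ such that, if $q_2\le\delta_0q_1$, it can be chosen with an outlet pressure that exceeds the pressure of the second inlet by at least $q_1/2$.
\end{Lemma}

\begin{proof}
In polar coordinates on the upper half-plane, the stream function $qS_*(\theta/\pi)$ gives the Stokes flow
\begin{equation}\label{eq:source}
W=\frac{2q}\pi\frac{\sin^2\theta}r\,e_r,\qquad P=-\frac{2q}\pi\frac{\cos2\theta}{r^2}.
\end{equation}
We add two such sources with fluxes $q_1$ and $q_2$, located at $y_1=(0,0)$ and $y_2=(1,0)$.

Consider a half-annulus with radii $r$ and $8r$ around $y_2$. There, the stream function is $q_2(S_*(\theta/\pi)+f\sin^3\theta)$, where $f$ and its rescaled derivatives are $O(r^3q_1/q_2)$. If this quantity is small, the stream function equals $q_2S_*(s)$ with $s$ smooth and close to $\theta/\pi$ in the rescaled $C^4$ norm. This follows by taking cube roots at the walls, since $S_*$ and $1-S_*$ have zeros of exact order three. It remains true if $f$ is multiplied by a radial cut-off function. Moving towards $y_2$, we can thus pass through a tame lane to the pure source flow. We continue the latter by a copy, of size $r$, of a fixed lane which leads through a neck in the wall into a sector of the lower half-plane. By Lemma~\ref{lem:lane}, this whole inlet needs a pressure drop of at most $Cq_2/r^2$.

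We treat $y_1$ in the same way, using a disjoint sector. At a large radius $R$, the stream function is $(q_1+q_2)(S_*(\theta/\pi)+f\sin^3\theta)$ with $f=O(1/R)$, and we pass to a radial outlet whose pressure is $O(R^{-2})$. This is the required device.

Now let $q_1=1$, $q_2=\delta$, and take $r=\delta^{2/5}$ at $y_2$. Then $r^3/\delta=\delta/r^2=\delta^{1/5}$. The first source has pressure $-2/\pi$ at $y_2$, so the second inlet has pressure at most $-2/\pi+C\delta^{1/5}$. The claim follows for small $\delta$ and large $R$.
\end{proof}

We call the device of Lemma~\ref{lem:junction} an \emph{injector} if $q_2\le\delta_0q_1$. For arbitrary fluxes, its reversal is a \emph{splitter}. A cascade of injectors lets one lane pump a neighboring lane of any flux.

\begin{Lemma}\label{lem:pump}
Let $q_A,q_B>0$, and let four disjoint radial lanes with a common vertex be given in the cyclic order $A^{\mathrm{in}},A^{\mathrm{out}},B^{\mathrm{out}},B^{\mathrm{in}}$. There is a device with these ports, with fluxes $q_A,q_A,q_B,q_B$, in which $B^{\mathrm{out}}$ has a strictly higher pressure than $B^{\mathrm{in}}$.
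\end{Lemma}

\begin{proof}
Choose $n$ with $q_B/n\le\delta_0q_A$, and split $B^{\mathrm{in}}$ into $n$ lanes of equal flux. The lane $A^{\mathrm{in}}$ passes through $n$ injectors in a row, and each of them takes in the nearest remaining one of these lanes through its second inlet. A last splitter divides the total flux into $A^{\mathrm{out}}$ and $B^{\mathrm{out}}$. This diagram is planar.

We give all second inlets the pressure $0$. The last injector then has an outlet pressure $g>0$. Going backwards, we make each injector so small that its outlet pressure exceeds the pressure at the first inlet of the next one. We make the splitters so large that their pressure differences are negligible compared with $g$. Their constants can then be chosen such that $B^{\mathrm{in}}$ has pressure $g/3$, $B^{\mathrm{out}}$ has pressure $2g/3$, and the pressure decreases strictly along every connection.
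\end{proof}

\subsection{Upper Bounds for the Dissipation}

We now assemble the lanes and pumps.

\begin{Proposition}\label{prop:upper}
Let Assumption~\ref{ass:morse} hold, let $1\le p\le2$, and let $\eps$ be sufficiently small. There is a finite union $K\in\Adm$ of disjoint discs, of arbitrarily small total perimeter, with $\|u_K-\udes\|_{L^p(\Osub)}\le C\eps$ and
\[
\Diss(K)\le\begin{cases}\exp(C\eps^{-p})&\text{if }p<2,\\ \exp\exp(C\eps^{-2})&\text{if }p=2.\end{cases}
\]
\end{Proposition}

\begin{proof}
Put $\vartheta=\eps^p$.

\emph{Step 1: Bands.} Choose a smooth closed topological disc $D\subset\Omega$ whose interior contains the closure of $\Osub$. By changing $\varphi$ away from $\Osub$, we may assume that it is a Morse function on $D$ and that $\partial D$ is a closed streamline. Remove from $D$ its boundary and all components of level sets that contain a critical point. There remain finitely many annuli, which we call bands. Each is foliated by closed streamlines, parametrized by an interval of values of $\varphi$. Since $D$ without the critical points is connected, we can number the bands $i=1,\dots,m$ such that the first one borders on $\partial D$ and every other one shares a regular arc of a critical level with an earlier one. We orient each interval away from this border or arc.

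\emph{Step 2: Lanes.} We divide the intervals into cells. For $p<2$, each is divided into $\lceil C_*/\vartheta\rceil$ equal cells, where $C_*$ is a large constant.

For $p=2$, choose an integer $n\asymp1/\vartheta$. Divide the $i$-th interval into $n$ equal blocks, and label them in order by
\[
j=(m-i+2)n,\ (m-i+2)n-1,\ \dots,\ (m-i+1)n+1.
\]
Divide block $j$ into $2^j$ equal cells. Then bisect the first and the last cell of each interval repeatedly, until the end cells have the relative length $2^{-(m+1)n}/n$.

In both cases we discard the end cells, and also all cells within distance $\vartheta$ of an end that corresponds to an extremum of $\varphi$. Each remaining cell defines a closed lane, with $s$ an affine function of $\varphi$ and with flux equal to the length of the cell. We list these lanes band by band, following the orientations, as $L_N,L_{N-1},\dots,L_1$, and denote their fluxes by $q_k$. The lane $L_N$ lies outside $\Osub$ and gets the profile $S_*$. All others get the profile $S_\vartheta$, so that their velocity is
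\begin{equation}\label{eq:plug}
W=S_\vartheta'(s)\,\udes.
\end{equation}
Each retained cell is at least its own length away from the ends of its interval. As the critical points are nondegenerate, $|\nabla\varphi|^2\ge cq_k$ on $L_k$, and so the lanes are uniformly tame. We have $e^{-C/\vartheta}\le q_k\le C\vartheta/C_*$ and
\begin{equation}\label{eq:count}
N\le C/\vartheta\quad\text{if }p<2,\qquad N\le e^{C/\vartheta}\ \text{ and }\ \sum_k(k+1/\vartheta)q_k^2\le C\vartheta\quad\text{if }p=2.
\end{equation}
For the last estimate, note that in block $j$ we have $k+1/\vartheta\le C2^j$ and $q_k\le C2^{-j}/n$, while the fluxes add up to at most $C/n$. Each of the $mn$ blocks thus contributes at most $C/n^2$.

Every $L_k$ with $k<N$ has a \emph{parent} of larger index. This is the preceding lane of its band or, for the first lane of a band, the nearest lane across the arc of Step~1. A lane and its parent flow side by side in the same direction. The ratio of their fluxes belongs to a finite set independent of $\eps$, and no lane has more than $m$ children.

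\emph{Step 3: Pumps.} For $k<N$ we choose a point $x_k$ on the level curve that separates $L_k$ from its parent. Between two bands we take a fixed point of the shared arc. Within a band we alternate between two fixed transversal arcs, which avoid the saddles and the points just chosen, and which approach an extremum from opposite directions. Put $U_k=|\nabla\varphi(x_k)|$ and $\ell_k=q_k/U_k$. Then $U_k\ge c$, except near an extremum, where $U_k^2$ is comparable to the distance of $\varphi(x_k)$ from the extremal value. In particular, $U_k^2\ge c\vartheta$. For large $C_*$, the squares of side $C\ell_k$ around the points $x_k$ that concern any one lane are therefore disjoint.

Take coordinates $(x,y)$ centered at $x_k$, in units of $\ell_k$, with $y$ in the direction of $\nabla\varphi(x_k)$. On the square, $Y=(\varphi-\varphi(x_k))/q_k$ is $C^4$-close to $y$. The parent and $L_k$ are the sets $\{Y\in I_A\}$ and $\{Y\in I_B\}$, where $I_A,I_B$ are intervals on opposite sides of $0$, taken from a finite list. We pinch these two lanes by replacing $Y$ with
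\[
\tilde Y=\frac{y+b(x)(Y-y)}{a(x)}.
\]
Here $b$ is a smooth transition from $0$ on $|x|\le1/4$ to $1$ on $|x|\ge1/2$. The function $a$ is smooth with values in $(0,1]$ for $x\ne0$, and it equals $|x|$ for $|x|\le1/2$ and $1$ for $|x|\ge2$. The new lanes are tame. They stay in the strip formed by the old ones and any discarded cells between them. For $|x|\le1/4$ they are four radial lanes. There we change the profile to $S_*$ by Lemma~\ref{lem:lane}, between the radii $1/8$ and $1/16$.

We return to the original units. In $B(x_k,R\rho_k)$ we insert the pump of Lemma~\ref{lem:pump} with the parent as lane $A$, dilated by
\[
\rho_k=\rho_0\lambda^{-k},\qquad\rho_0=e^{-C'/\vartheta}.
\]
The constants $R,\lambda,C'$ are large and are chosen in this order in Step~5. In particular, $R\rho_k<\ell_k/16$. Up to scaling and symmetry, only finitely many pumps occur. So there is $g>0$, independent of large $R$, such that the pressure of $L_k$ rises by at least $gq_k\rho_k^{-2}$ across the disc. The pressure of the parent changes by at most $Cq_k\rho_k^{-2}$. On the modified lanes and in the pump we have
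\begin{equation}\label{eq:size}
|W|\le\frac{Cq_k}{\max\{\dist(\cdot,x_k),\rho_k\}}.
\end{equation}

\emph{Step 4: Inlet and outlet.} We separate two fixed Lipschitz chambers from $\Omega\setminus D$, one around $\Gin$ and one around $\Gout$. This is done by disjoint cross-cuts that end in the interior of $\Gwall$ and contain straight segments. On the first segment we place two sinks of the form \eqref{eq:source}, with fluxes $q_N$ and $F-q_N$. On the second we place two sources with these fluxes. Let $(W_0,P_0)$ be the sum of these four flows, each multiplied by a fixed cut-off function. In each chamber we solve
\[
-\Delta z+\beta z+\nabla Q=\Delta W_0-\beta W_0-\nabla P_0,\qquad\diver z=-\diver W_0,
\]
with the boundary conditions of \eqref{eq:state} and $z=0$ on the cross-cuts. The fluxes in the inlet chamber are compatible, and we give $Q$ mean zero there. The force is bounded in $L^{3/2}$, and $\diver W_0$ vanishes near the four points. By boundary regularity \cite[Chapter~IV]{galdi}, $(z,Q)$ is bounded in $W^{2,3/2}\times W^{1,3/2}$ near these points, and so $Dz$ and $Q$ are bounded in $L^6$ there.

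Put $r=\eps^3$. Near each of the four points we multiply $Q$, and the stream function of $z$ that vanishes on the wall, by $1-\chi(\cdot/r)$. By Poincar\'e's inequality this changes $(z,Q)$ by $O(r^{2/3})$ in $H^1\times L^2$. In the chambers, we let $(W,P)$ be the sum of $(W_0,P_0)$ and the modified pair. Within distance $r$ of the four points this is a pure source or sink. Inside the radius $r/2$ we continue it through a neck, as in Lemma~\ref{lem:junction}.

We cut $L_N$ open away from its pumps, and connect its ends to the two necks of flux $q_N$. The other two necks are joined by a bypass. These three lanes follow fixed disjoint curves in the annulus between $D$, the chambers, and $\Gamma$, and the order of the points on the segments is chosen accordingly. With slowly varying widths of at least $e^{-C/\vartheta}$, they are tame. We put $W=0$ on the rest of $\Omega$. Then $W\in\Vin$.

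\emph{Step 5: The pressure.} By Lemma~\ref{lem:lane}, the total pressure drop that $L_k$, $k<N$, needs outside its own pump is at most
\[
CR^{-2}q_k\rho_k^{-2}+Cq_k\rho_{k-1}^{-2}+q_ke^{C/\vartheta}.
\]
The three terms come from the radial lanes at its own pump, from the pumps of its children together with their radial lanes, and from all other pieces. We choose $R,\lambda,C'$ such that each term is at most $\frac13gq_k\rho_k^{-2}$. The rise in the pump then covers the losses. By Lemma~\ref{lem:lane} we can add the surplus to the drop along one piece, so that the pressure is single valued around $L_k$.

To the pressure in the inlet chamber we add the constant $C\rho_N^{-2}$. It exceeds the drops needed along $L_N$ and along the bypass, and these surpluses are removed in the same way. Since the parent relation is a tree, the pressures can be fixed successively for $k=N,\dots,1$. The additive constant of each pump is determined by the parent. In all lanes and pumps,
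\begin{equation}\label{eq:crude}
|W|+|DW|+|D^2W|+|\nabla P|\le\rho_N^{-C}.
\end{equation}

\emph{Step 6: Passing to obstacles.} Let $\sigma_0=\Sigma-\beta$ in the lanes, $\sigma_0=\Sigma$ in the pumps, which were built for $\beta=0$, and $\sigma_0=0$ in the chambers. Consider the residual $-\Delta W+(\beta+\sigma_0)W+\nabla P$, acting on $H^1$ fields that vanish on the inlet and on all walls. It is zero in the lanes. In the pumps it equals $\beta W$, whose $L^{3/2}$ norm there is at most $C\rho_0^{1/3}$ by \eqref{eq:size}. In the chambers it equals $\beta W$ within distance $r$ of the four points, with $L^{3/2}$ norm at most $Cr^{1/3}$. Beyond the distance $r/2$ it is caused by the modification of $(z,Q)$. A partition of unity at scale $r$ and Poincar\'e's inequality show that the residual has norm at most $C\eps$.

Let $Z$ be the closure of the part of $\Omega$ not occupied by the open fluid region just constructed. It contains the walls of thickness zero and stays away from the inlet and outlet. Put $d=\dist(\cdot,Z)$ and $\sigma=\sigma_0+\nu d^{-2}$ with $\nu>0$. By Hardy's inequality, $W/d\in L^2(\Omega\setminus Z)$. The field $v=u_\sigma-W\in V$ has $I_\sigma(v)<\infty$, so it is a limit, in the norm $I_\sigma^{1/2}$, of fields that vanish near $Z$. Testing the equations for $u_\sigma$ and $W$ with $v$ gives
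\[
I_\sigma(v)\le C\eps\|v\|_{H^1}+\nu^{1/2}\|W/d\|_{L^2}\,I_\sigma(v)^{1/2}.
\]
For small $\nu$ we obtain $\|u_\sigma-W\|_{H^1}\le C\eps$. Moreover, $\Sigma|W|^2=W\cdot(\Delta W-\nabla P)$ and \eqref{eq:crude} show that
\[
I_\sigma(u_\sigma)\le I_\sigma(W)\le\rho_N^{-C}\le e^{C(N+1/\vartheta)}.
\]
By Lemma~\ref{lem:pins} and \eqref{eq:count}, there are discs of arbitrarily small total perimeter with $\|u_K-W\|_{L^2}\le C\eps$ and with the claimed dissipation.

\emph{Step 7: The tracking error.} It remains to show $\int_{\Osub}|W-\udes|^p\le C\vartheta$. The level curves of $\varphi$ have bounded length. By the coarea formula, \eqref{eq:plug}, and \eqref{eq:profile}, the discarded cells and the unmodified parts of the lanes contribute at most $C\vartheta$. In the region modified around $x_k$ we have \eqref{eq:size} and $|\udes|\le Cq_k/\ell_k$. For $p<2$ these regions contribute at most
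\[
C\sum_kq_k^p\ell_k^{2-p}=C\sum_kq_k^2U_k^{p-2}\le C\vartheta\sum_kq_kU_k^{-1}\le C\vartheta,
\]
because $t^{-1/2}$ is integrable at zero. For $p=2$ they contribute at most
\[
C\sum_kq_k^2\log(1/\rho_k)\le C\sum_k(k+1/\vartheta)q_k^2\le C\vartheta
\]
by \eqref{eq:count}.
\end{proof}

\section{The Minimal Pumping Power}\label{sec:main}

We collect the results of the last two sections in the following theorem, which makes \eqref{eq:intro} precise.

\begin{Theorem}\label{thm:main}
In the planar setting of Section~\ref{sec:problem}, let $\beta\ge0$ and $1\le p\le2$, and let Assumptions~\ref{ass:vortex} and~\ref{ass:morse} hold. There are $c,C,\eps_0>0$, depending on the data and on $p$, such that for $0<\eps<\eps_0$
\begin{alignat*}{2}
\exp(c\eps^{-p})&\le\Pow_p(\eps)\le\exp(C\eps^{-p})\qquad&&\text{if }p<2,\\
\exp\exp(c\eps^{-2})&\le\Pow_2(\eps)\le\exp\exp(C\eps^{-2})\qquad&&\text{if }p=2.
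\end{alignat*}
The lower bounds need only Assumption~\ref{ass:vortex}. The upper bounds need only Assumption~\ref{ass:morse}, and they are achieved by finitely many circular pins of arbitrarily small total perimeter.
\end{Theorem}

\begin{proof}
For small $\eps$, Lemma~\ref{lem:damped} excludes the first alternative of Proposition~\ref{prop:gap}. This gives the lower bounds. The upper bounds follow from Proposition~\ref{prop:upper} with $\eps/C$ in place of $\eps$.
\end{proof}

For the cost functional \eqref{eq:cost} this has the following consequence.

\begin{Corollary}\label{cor:cost}
Let Assumptions~\ref{ass:vortex} and~\ref{ass:morse} hold, and fix $\lambda_2>0$ and $\lambda_3\ge0$. If $\lambda_4=0$, then $\inf_{\Adm}J=\lambda_3|\Gamma|$ and the infimum is not attained. As $\lambda_4\searrow0$,
\[
\inf_{\Adm}J-\lambda_3|\Gamma|\asymp\frac1{\log\log(1/\lambda_4)}.
\]
\end{Corollary}

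\begin{proof}
By the upper bound, the tracking error and $|\partial K|$ can be made small simultaneously. By the lower bound, no $K\in\Adm$ has error zero. This proves the first claim.

Put $L=\log\log(1/\lambda_4)$, and let $c,C$ be the constants of Theorem~\ref{thm:main}. For $\eps^2=2C/L$ there are designs with error at most $\eps$, negligible $|\partial K|$, and $\lambda_4\Diss(K)\le\lambda_4\exp\big((\log(1/\lambda_4))^{1/2}\big)=o(1/L)$. Conversely, every design either has a squared error above $c/L$ or satisfies $\lambda_4\Diss(K)\ge1$.
\end{proof}

\begin{Remark*}
The proof of the lower bounds uses the state equation only in the set $O$. They therefore also hold if the outer wall is moved, as in \cite{blp}, or if the inflow is treated as a further control. A condition such as \eqref{eq:damped} is needed, since Stokes flows can themselves contain eddies \cite{moffatt}. The range of $p$ cannot be extended either. For $p>2$, \eqref{eq:pinch} gives $q_k\le C\eps r_k^{1-2/p}$ for $k\in I$. This contradicts $\sum_{k\in I}q_k\ge M/4$, so that $\Pow_p(\eps)=\infty$ for small $\eps$ under Assumption~\ref{ass:vortex}.
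\end{Remark*}

\section{Conclusion and Outlook}

We have determined, up to constants in the exponents, the pumping power that a passive planar device needs to track a damped vortex with nondegenerate stagnation points. In the $L^2$ norm it is doubly exponential in $\eps^{-2}$. For such targets and unrestricted topology, the perimeter does not regularize the tracking problem. The dissipation cannot be neglected, as its influence on the optimal value decays only doubly logarithmically with its weight.

Our results do not cover the heat tracking term of \cite{blp}, and the upper bounds use an unbounded number of pins. It would be interesting to find the best accuracy for a given number of obstacles. A further question is whether Proposition~\ref{prop:eddy}, and with it the doubly exponential law, has a counterpart for the full three-dimensional flow in an extruded geometry.

\end{document}
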